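# Narrow Gaussian sensors in parameterized-background data-weak state estimation: a capacity law, an obstacle problem, and the asymptotic efficiency of greedy placement

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study the stability constant of parameterized-background data-weak (PBDW) state estimation as the width $r$ of the Gaussian sensors tends to zero. We consider real fields in $H^1(\Omega)$ or $H^1_0(\Omega)$ in two or three dimensions, a fixed background space of dimension $N$, and $M$ sensors centered in a compact subset of $\Omega$. Stability is governed by the total capacity $t=c_rM$, where $c_r=2\pi/\log(1/r)$ in two dimensions and $c_r=4\pi^{3/2}r$ in three. The best squared stability constant over all placements converges to the value of a concave maximization over measures of mass $t$. For $N=1$, the greedy algorithm SGreedy attains this value for every $t$; if the value is positive, its sensors are asymptotically distributed as the reaction of a double obstacle problem. For general $N$, SGreedy asymptotically retains at least the fraction $1-e^{-1/N}>1/(N+1)$ of the optimum. An example on a disconnected domain, with a particular resolution of ties, excludes any guarantee above $1/N$. A smoothed variant retains the fraction $1-1/e$, up to an arbitrarily small additive error.

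KEY WORDS: variational data assimilation; design of experiment; greedy algorithms; inf-sup stability; capacity; obstacle problem

## 1. INTRODUCTION

The PBDW formulation of Maday, Patera, Penn and Yano [1] estimates a field $u^{\rm true}$ from a background space $\mathcal Z_N$ and $M$ observations. The error is at most $\beta^{-1}\operatorname{dist}(u^{\rm true},\mathcal Z_N)$, where $\beta$ is the inf-sup constant between $\mathcal Z_N$ and the span of the Riesz representations of the observation functionals [2]. In [1], the norm is an $H^1$ norm, a microphone is a Gaussian average of width $r$, and the microphones are placed one at a time by a stability-maximization algorithm, SGreedy.

It is observed in [1] that the precise value of $r$ matters little when $r$ is small compared with the wavelength. This is true of the readings. However, point values are not defined on $H^1$ in two or three dimensions, and for fixed $M$ the constant $\beta$ tends to zero with $r$. Our goal is to answer the resulting question: *how many narrow sensors does stability require, where should they be placed, and does SGreedy find these places?*

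We first relate this question to work on greedy approximation. Binev, Cohen, Mula and Nichols [3] analyze the SGreedy step as a worst-case orthogonal matching pursuit, and obtain $1-\beta^2=\mathcal O(1/M)$ under a summability assumption on the background. For $N=1$, SGreedy is $f$-greedy kernel interpolation, for which convergence rates are given in [4]. Sharp comparisons between optimal subsets of a library and its Kolmogorov widths appear in [5]. These results do not compare the greedy sensors with the best $M$ sensors for the given background. Das and Kempe [6] make such a comparison for orthogonal matching pursuit, but through sparse eigenvalues of the Gram matrix, which degenerate for a continuum of candidate centers.

We next consider homogenization. Many small Dirichlet holes of finite total capacity act as a potential [7, 8]. Buttazzo, Gerolin, Ruffini and Velichkov [9] show that the optimal potential of given mass, for a single source, is determined by an energy with a squared maximum-norm term; our limit problem for $N=1$ is of their type. Sensors differ from holes in an essential respect. Capacity is subadditive, whereas nearly coincident noise-free sensors measure derivatives of high order and could conceivably outperform separated sensors. We exclude this with the trace argument behind the Schur product inequalities of Vybíral [10] and Khare [11], together with estimates for exponential sums in the spirit of Turán [12].

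Our contributions all concern the limit $r\to0$ with fixed $\mathcal Z_N$, in the setting of Section 2.1:

1. We determine the limit of the optimal stability constant, with no separation assumption on the sensors. This gives the minimal number of sensors to leading order, including the constant (Proposition 4).
2. For $N=1$, we prove that SGreedy is asymptotically optimal for all budgets simultaneously, and we identify the distribution of its sensors (Proposition 7).
3. For general $N$, we place the worst-case efficiency of SGreedy, measured in $\beta^2$, between $1-e^{-1/N}$ and $1/N$; the upper bound uses a disconnected domain and a choice among ties. We also give a hierarchical variant that removes the factor $N$ (Propositions 8 and 9).

Section 2 introduces the discrete and limit statements. Section 3 treats optimal placement, and Section 4 treats greedy placement.

## 2. FORMULATION

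### 2.1. Preliminaries

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be bounded and open. Let $\mathcal U$ be the real space $H^1(\Omega)$ or $H^1_0(\Omega)$, with inner product
$$(w,v)=\int_\Omega\nabla w\cdot\nabla v+\kappa^2\int_\Omega wv,\qquad\kappa>0,$$
and norm $\|\cdot\|$. The subspace $\mathcal U_c=\mathcal U\cap C(\Omega)$ is dense. We set $L=-\Delta+\kappa^2$, and denote by $\|\cdot\|_*$ the corresponding dual norm on $H^{-1}(\mathbb R^d)$.

The admissible centers form a nonempty compact set $K\subset\Omega$. For $x\in K$, we set
$$\ell_x(v)=\int_{\Omega(x)}\varphi_r(y-x)v(y)\,dy,\qquad\varphi_r(y)=(2\pi r^2)^{-d/2}e^{-|y|^2/(2r^2)},$$
where $\Omega(x)$ is the connected component of $\Omega$ that contains $x$. We denote the Riesz representation of $\ell_x$ by $q_x\in\mathcal U$.

A *design* is a list $X=(x_1,\dots,x_M)$ of points of $K$. Its update space is $\mathcal U_X=\operatorname{span}\{q_{x_i}\}$, with orthogonal projection $\Pi_X$. For a fixed $N$-dimensional space $\mathcal Z_N\subset\mathcal U$, the stability constant and the sensor measure are
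$$\beta(X)=\min_{z\in\mathcal Z_N,\ \|z\|=1}\|\Pi_Xz\|,\qquad\nu_X=c_r\sum_{i=1}^M\delta_{x_i},$$
where $c_r=2\pi/\log(1/r)$ for $d=2$ and $c_r=4\pi^{3/2}r$ for $d=3$.

Limits are taken along an arbitrary sequence $r\to0$, and designs depend on $r$. We fix $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ near $K$. Since $\mathcal U_X$ splits orthogonally over the finitely many components that meet $K$, we may take $\Omega$ connected in the proofs of Propositions 1 and 3.

The Fourier transform gives
$$\|g\|_*^2=\int_0^\infty e^{-\kappa^2\tau}\|\varphi_{\sqrt\tau}*g\|_{L^2}^2\,d\tau.\tag{1}$$
With $\tau_r=c_r/\log^2(1/r)$, direct integration gives
$$c_r\int_0^Te^{-\kappa^2\tau}\big(4\pi(\tau+r^2)\big)^{-d/2}d\tau\to1\quad\text{for both }T=\tau_r\text{ and }T=\infty.\tag{2}$$
In particular, $c_r\|\varphi_r\|_*^2\to1$.

For $v\in\mathcal U$ and a finite signed measure $\mu$ on $K$, we write $Lv=\mu$ if $(v,h)=\int h\,d\mu$ for all $h\in\mathcal U_c$.

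**Proposition 1**

(i) We have $c_r\|q_x\|^2\to1$ uniformly for $x\in K$.

(ii) If $Lv=\mu$, then $v^r\equiv\int q_x\,d\mu(x)\to v$ in $\mathcal U$.

*Proof*

(i) Let $V=L^{-1}\varphi_r(\cdot-x)$ on $\mathbb R^d$. Outside any fixed ball about $x$, $V$ is bounded in $H^1$ uniformly in $r$. Hence
$$\varphi_r(\cdot-x)-L(\chi V)=(1-\chi)\varphi_r(\cdot-x)+2\nabla\chi\cdot\nabla V+V\Delta\chi$$
is bounded in $L^2$. It follows that $\|q_x\|=\|\chi V\|+\mathcal O(1)=\|\varphi_r\|_*+\mathcal O(1)$.

(ii) We have $\mu\in H^{-1}(\mathbb R^d)$ and $(v,h)=\langle\mu,\chi h\rangle$ for $h\in\mathcal U$. Therefore
$$(v^r-v,h)=\langle\varphi_r*\mu-\mu,\chi h\rangle+\int_\Omega(1-\chi)(\varphi_r*\mu)\,h.$$
Here $\varphi_r*\mu\to\mu$ in $H^{-1}$ and $(1-\chi)(\varphi_r*\mu)\to0$ in $L^2$. □

### 2.2. Limit statement

For a finite measure $\nu\ge0$ on $K$ and $u\in\mathcal U$, we define
$$F_\nu(u)=\inf_{h\in\mathcal U_c}\Big(\|u-h\|^2+\int h^2d\nu\Big).\tag{3}$$
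This is the squared distance in $\mathcal U\times L^2(\nu)$ from $(u,0)$ to the subspace $\{(h,-h):h\in\mathcal U_c\}$. The orthogonal complement of this subspace is $\{(v,a):Lv=a\nu\}$. Hence $F_\nu$ is a bounded quadratic form, and
$$F_\nu(u)=\max_{Lv=a\nu}\Big(2(v,u)-\|v\|^2-\int a^2d\nu\Big),\tag{4}$$
with a maximizer $(v,a)$ that depends linearly on $u$.

The limit design problem is
$$b(t)=\max_{\nu(K)=t}\ \min_{z\in\mathcal Z_N,\ \|z\|=1}F_\nu(z).\tag{5}$$
By (3), the objective is an infimum of weakly continuous affine functions of $\nu$. It is thus concave and upper semicontinuous, and the maximum is attained. The function $b$ is concave and non-decreasing, and $b(0+)=0$ by the density of $\mathcal U_c$.

## 3. THE CAPACITY LAW

### 3.1. Localization

We first show that a combination of Gaussians cannot concentrate far from its centers, whatever the cancellation among its coefficients.

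**Proposition 2**

Let $g=\sum_{i=1}^M\alpha_i\varphi_\rho(\cdot-x_i)$ with $0<\rho\le1$, and let $D(y)=\min_i|y-x_i|$. Then
$$|g(y)|\le2Me^{-D(y)^2/(2M\rho^2)}\|g\|_{L^\infty},\qquad\|g\|_{L^\infty}\le C(M/\rho)^{1+d/2}\|g\|_*,$$
where $C$ depends only on $\kappa$.

*Proof*

We may take $y=0$ and $D=D(0)>0$. The function $\tilde g(x)=e^{|x|^2/(2\rho^2)}g(x)$ is a combination of the exponentials $e^{x\cdot x_i/\rho^2}$. Set
$$u_i=\frac DM\frac{x_i}{|x_i|},\qquad\theta_i=e^{-u_i\cdot x_i/\rho^2}\le e^{-D^2/(M\rho^2)},$$
and let $S_i$ shift the argument by $u_i$. Then $\prod_i(I-\theta_iS_i)\tilde g=0$.

We expand this identity at $0$. A term with $j\ge1$ shifts is bounded by
$$e^{-jD^2/(M\rho^2)}e^{j^2D^2/(2M^2\rho^2)}\|g\|_{L^\infty}\le\epsilon^j\|g\|_{L^\infty},\qquad\epsilon=e^{-D^2/(2M\rho^2)}.$$
Thus $|g(0)|\le((1+\epsilon)^M-1)\|g\|_{L^\infty}$. This gives the first bound if $M\epsilon\le1$; otherwise that bound is trivial.

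We next write $\hat g(\xi)=e^{-\rho^2|\xi|^2/2}Y(\xi)$, and set $\xi_j=(1-\frac j{2M})\xi$. The sequence $Y(\xi_j)$ is a sum of $M$ geometric sequences with ratios of modulus one. Its linear recurrence gives $|Y(\xi)|\le\sum_{j=1}^M\binom Mj|Y(\xi_j)|$, and hence
$$|\hat g(\xi)|\le\sum_{j=1}^M\binom Mje^{-j\rho^2|\xi|^2/(4M)}|\hat g(\xi_j)|.$$
We integrate over $|\xi|>R=4M/\rho$ to obtain
$$\|\hat g\|_{L^1(|\xi|>R)}\le2^d\big((1+e^{-4M})^M-1\big)\|\hat g\|_{L^1}\le\tfrac12\|\hat g\|_{L^1}.$$
By Cauchy–Schwarz, $\|\hat g\|_{L^1}\le2\|\hat g\|_{L^1(|\xi|\le R)}\le CR^{1+d/2}\|g\|_*$. □

Suppose now that $c_rM$ is bounded and $r^2\le\rho^2\le4\tau_r$. Then $M\rho^2=\mathcal O(\log^{-2}(1/r))$, so the exponential in Proposition 2 dominates every power of $1/r$. For each fixed $\varepsilon>0$, we conclude that
$$\|g\|_{L^1(D>\varepsilon)}+\|g\|_{L^2(D>\varepsilon)}=o(1)\,\|g\|_*,\tag{6}$$
uniformly in $\rho$, the centers and the coefficients.

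### 3.2. Energy of arbitrary designs

The next proposition shows that, in the limit, no arrangement extracts more than the capacity $c_r$ per sensor.

**Proposition 3**

Suppose that $\nu_X\rightharpoonup\nu$, and that $v_r\in\mathcal U_X$ converges weakly to $v$. Then $Lv=a\nu$ for some $a\in L^2(\nu)$, and
$$\|v\|^2+\int a^2d\nu\le\liminf\|v_r\|^2.$$

*Proof*

We pass to a subsequence that attains the lower limit, and set $E=\lim\|v_r\|^2-\|v\|^2$. By the Riesz theorem in $L^2(\nu)$, it suffices to prove
$$(v,h)^2\le E\int h^2d\nu\qquad\forall h\in\mathcal U_c.\tag{7}$$
We may assume that the centers are distinct: along a subsequence, removing repetitions only decreases $\nu$.

*Step 1: transfer to $\mathbb R^d$.* Write $v_r=\sum\alpha_iq_{x_i}$ and $g_r=\sum\alpha_i\varphi_r(\cdot-x_i)$. We have $\|\chi g_r\|_*\le C\|v_r\|$. By (6), $g_r$ is therefore bounded in $H^{-1}$, and $(1-\chi)g_r\to0$ in $L^1$ and $L^2$. Along a subsequence, $g_r\rightharpoonup g=\chi g$, and $(v,h)=\langle g,\chi h\rangle$ for $h\in\mathcal U$.

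Let $V_r=L^{-1}g_r$ and $V=L^{-1}g$ on $\mathbb R^d$. The functions $v_r-V_r$ are bounded in $H^1(\Omega)$ and solve the homogeneous equation in $\Omega$. By interior regularity, $\chi(v_r-V_r)\to\chi(v-V)$ strongly in $H^1$. Hence
$$\|v_r\|^2-\|g_r\|_*^2=\langle g_r,\chi(v_r-V_r)\rangle+o(1)\to\|v\|^2-\|g\|_*^2,$$
that is, $\|g_r\|_*^2\to\|g\|_*^2+E$.

By weak lower semicontinuity and Fatou's lemma, the part $\tau>\tau_r$ of the integral (1) for $g_r$ has lower limit at least $\|g\|_*^2$. Thus
$$\limsup\int_0^{\tau_r}e^{-\kappa^2\tau}\|\varphi_{\sqrt\tau}*g_r\|_{L^2}^2\,d\tau\le E.\tag{8}$$

*Step 2: a trace inequality.* Let $0<\tau\le\tau_r$, $\sigma=\tau+r^2$ and $\psi_i=\varphi_{\sqrt\sigma}(\cdot-x_i)^{1/2}$. We introduce the operator $B=\sum\alpha_i\,\psi_i\otimes\psi_i$ on $L^2(\mathbb R^d)$. Since $\langle\psi_i,\psi_j\rangle^2=e^{-|x_i-x_j|^2/(4\sigma)}$, its Hilbert–Schmidt norm satisfies
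$$\|\varphi_{\sqrt\tau}*g_r\|_{L^2}^2=(4\pi\sigma)^{-d/2}\|B\|_{\rm HS}^2.\tag{9}$$

Let $P$ be the orthogonal projection onto $\operatorname{span}\{\psi_i\}$. Let $Q=\sum_ke_k^2$, where $\{e_k\}$ is any orthonormal basis of this span; $Q$ does not depend on the basis.

Fix a real trigonometric polynomial $h$, and let $h_\tau$ be the trigonometric polynomial with $\varphi_{\sqrt\tau}*h_\tau=h$. Then $h_\tau\to h$ uniformly as $\tau\to0$. Regarding $h_\tau$ as a multiplication operator, we have
$$\int g_rh=\sum_i\alpha_i\int\psi_i^2h_\tau=\operatorname{tr}(Bh_\tau P).$$
By Cauchy–Schwarz,
$$\Big(\int g_rh\Big)^2\le\|B\|_{\rm HS}^2\int h_\tau^2\,Q.\tag{10}$$

*Step 3: the limit of $Q$.* We claim that $c_rQ\,dy\rightharpoonup\nu$ for every choice of $\tau=\tau(r)\le\tau_r$. The $\psi_i$ are multiples of Gaussians of width $\sqrt{2\sigma}$, so (6) applies to each $e_k$, with $\|e_k\|_*\le1/\kappa$. The measures $c_rQ\,dy$ are thus tight, and any limit point $\nu'$ has the same mass as $\nu$.

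Given an open set $O$, we choose the basis to begin with a basis of $\operatorname{span}\{\psi_i:x_i\in O\}$. By (6), the integral of $Q$ over the closed $\varepsilon$-neighborhood $O^\varepsilon$ is at least $(1-o(1))\#\{i:x_i\in O\}$. Hence $\nu'(O^\varepsilon)\ge\nu(O)$. We shrink $O$ to an arbitrary compact set and let $\varepsilon\to0$. This gives $\nu'\ge\nu$, and therefore $\nu'=\nu$.

*Step 4: conclusion.* By (9), (10) and Step 3, uniformly for $\tau\le\tau_r$,
$$c_r(4\pi\sigma)^{-d/2}\Big(\int g_rh\Big)^2\le\Big(\int h^2d\nu+o(1)\Big)\|\varphi_{\sqrt\tau}*g_r\|_{L^2}^2.$$
We multiply by $e^{-\kappa^2\tau}$, integrate, and use (2) and (8). Since $\int g_rh\to\langle g,\chi h\rangle$, we obtain $\langle g,\chi h\rangle^2\le E\int h^2d\nu$.

Finally, let $h\in\mathcal U_c$. The Fejér means of $\chi h$ on a large cube converge uniformly and in $H^1$. Applying the last inequality to them and using $g=\chi g$ gives (7). □

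### 3.3. Optimal stability

**Proposition 4**

Let $c_rM\to t\in(0,\infty)$.

(i) If $\nu_X\rightharpoonup\nu$, then $\limsup\|\Pi_Xu\|^2\le F_\nu(u)$ for every $u\in\mathcal U$.

(ii) If $\nu(K)=t$ and the centers are drawn independently from $\nu/t$, then $\|\Pi_Xu\|^2\to F_\nu(u)$ in probability for every $u\in\mathcal U$.

(iii) We have $\displaystyle\sup_{X\in K^M}\beta(X)^2\to b(t)$.

*Proof*

(i) Set $v_r=\Pi_Xu$, so that $\|v_r\|^2=2(v_r,u)-\|v_r\|^2$. We take a weakly convergent subsequence that attains the upper limit, and apply Proposition 3 and (4).

(ii) Let $(v,a)$ be the maximizer in (4), and set $w_r=(t/M)\sum_ia(x_i)q_{x_i}\in\mathcal U_X$. By Proposition 1, $\mathbb Ew_r=v^r\to v$ and
$$\mathbb E\|w_r\|^2\le\|v^r\|^2+\frac tM\int a(x)^2\|q_x\|^2d\nu(x)\to\|v\|^2+\int a^2d\nu.$$
Since $\|\Pi_Xu\|^2\ge2(w_r,u)-\|w_r\|^2$, we have $\liminf\mathbb E\|\Pi_Xu\|^2\ge F_\nu(u)$.

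We may draw all the designs from one independent sequence, so that $\nu_X\rightharpoonup\nu$ almost surely. By (i) and bounded convergence, $\mathbb E(\|\Pi_Xu\|^2-F_\nu(u))_+\to0$. The two statements together give convergence in mean.

(iii) Any sequence of designs has a subsequence with $\nu_X\rightharpoonup\nu$. We apply (i) to a unit $z\in\mathcal Z_N$ that minimizes $F_\nu$, and obtain the upper bound. For the lower bound, we apply (ii) to a maximizer of (5). By polarization, the $N\times N$ matrix of $z\mapsto\|\Pi_Xz\|^2$ converges in probability to that of $F_\nu$. □

Proposition 4 answers the first part of our question. Let $0<\beta_0^2<\sup b$. By concavity, there is a unique $t_0$ with $b(t_0)=\beta_0^2$, and $b$ increases strictly near $t_0$. The least number of sensors that achieves $\beta\ge\beta_0$ is therefore
$$M\sim\frac{t_0}{2\pi}\log\frac1r\quad(d=2),\qquad M\sim\frac{t_0}{4\pi^{3/2}\,r}\quad(d=3).$$
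Moreover, solving the concave problem (5) and sampling from its solution is asymptotically optimal.

**Remark 1**

The width also affects the state estimate. The PBDW background $z^*$ minimizes $\|\Pi_X(u^{\rm true}-z)\|$ over $\mathcal Z_N$, and the update is $\eta^*=\Pi_X(u^{\rm true}-z^*)$ [1]. In case (ii), suppose that $\nu$ has a bounded density and that $F_\nu$ is definite on $\mathcal Z_N$. By polarization, $(z^*,\eta^*)$ converges weakly, in probability, to the minimizer over $\mathcal Z_N\times\mathcal U$ of
$$\|\eta\|^2+\int(u^{\rm true}-z-\eta)^2d\nu.$$
Thus exact interpolation of noise-free data behaves as a penalized formulation, such as that of [13], with weight $c_r$ per observation.

## 4. GREEDY STABILITY MAXIMIZATION

Let $\Pi_m$ be the projection associated with the first $m$ centers. For $m\ge N-1$, SGreedy [1, Algorithm 2] takes a unit vector $w_m\in\mathcal Z_N$ that minimizes $\|\Pi_mw\|$, and then selects
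$$x_{m+1}\in\arg\max_{x\in K}|\ell_x(w_m-\Pi_mw_m)|.$$
The earlier steps use hierarchical subspaces $\mathcal Z_{m+1}\subset\mathcal Z_N$ instead. We denote the stability constant after $M$ steps by $\beta_M^{\rm SG}$. Propositions 7 and 8 hold for every resolution of ties.

For any new center and any $w\in\mathcal U$, Gram–Schmidt orthogonalization and Proposition 1(i) give
$$\|\Pi_{m+1}w\|^2-\|\Pi_mw\|^2\ge(1-o(1))\,c_r\,\ell_{x_{m+1}}(w-\Pi_mw)^2,\tag{11}$$
where $o(1)$ depends only on $r$.

### 4.1. One background mode

*4.1.1. The obstacle problem.* Let $\mathcal Z_1=\operatorname{span}\{z\}$ with $\|z\|=1$. Let $\mathcal C$ be the closure in $\mathcal U$ of $\{h\in\mathcal U_c:|h|\le1\text{ on }K\}$, and set
$$|v|_1=\sup_{h\in\mathcal C}(v,h).$$
By the Riesz theorem in $C(K)$, $|v|_1$ is finite exactly when $Lv=\mu$ for some $\mu$, and then $|v|_1=|\mu|(K)$.

For $s>0$, let $h_s$ be the projection of $z$ onto $s\mathcal C$. This is the solution of the double obstacle problem with obstacles $\pm s$ on $K$. With $v_s=z-h_s$, the variational inequality reads
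$$(v_s,h_s)=s|v_s|_1.\tag{12}$$
In particular, the *reaction* $\mu_s=Lv_s$ is a finite measure.

The function $f(s)=\|v_s\|^2$ is convex, non-increasing and bounded, and it tends to zero at infinity. We set $f(0)=f(0+)$. From $\|v_s\|^2\ge\|v_p\|^2+2(v_p,h_p-h_s)$ and (12), we obtain
$$f(s)\ge f(p)-2(s-p)|v_p|_1,\qquad s,p>0.\tag{13}$$

For $t>0$, we define
$$J(t)=\min_{s\ge0}\big(f(s)+ts^2\big),$$
and denote the unique minimizer by $s(t)$. The function $J$ is concave, has supergradient $s(t)^2$, and satisfies $J(0+)=0$. Together with (3), this gives
$$b(t)\le J(t)=\int_0^ts(t')^2dt'.\tag{14}$$

The obstacle solution minimizes the total reaction as well as the energy. This property is analogous to the universal minimality of the taut string [14], and we prove it by a truncation argument in the manner of [15].

**Proposition 5**

If $s>0$ and $z-v\in s\mathcal C$, then $|v|_1\ge|v_s|_1$.

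*Proof*

Choose $h^n\to h_s$ and $k^n\to z-v$ in $\mathcal U$, all in $\mathcal U_c$ and bounded by $s$ on $K$. Let $T(y)=\max(-1,\min(1,y))$. Then $T$ maps $\mathcal U_c$ into itself, and $(T(y),y)\ge\|T(y)\|^2$.

For $\varepsilon>0$, set
$$y_n=\frac{h^n}s+\frac{h^n-k^n}\varepsilon,\qquad\theta_n=T(y_n)\in\mathcal C.$$
The sequence $\theta_n$ is bounded in $\mathcal U$, and
$$(\theta_n,h^n-k^n)\ge\varepsilon\|\theta_n\|^2-\frac\varepsilon s(\theta_n,h^n)\ge-\frac{\varepsilon\|h^n\|^2}{4s^2}.$$

Write $\mu_s=\varsigma|\mu_s|$ with $\varsigma=\pm1$, and set $d_n=s-\varsigma h^n\ge0$. By (12), $\int d_n\,d|\mu_s|\to0$. Since $\varsigma k^n\le s$, we have
$$1\ge\varsigma\theta_n\ge1-(s^{-1}+\varepsilon^{-1})d_n.$$
Hence $(v_s,\theta_n)\to|v_s|_1$. Finally, $h^n-k^n\to v-v_s$, so
$$|v|_1\ge\limsup_n\,(v,\theta_n)\ge|v_s|_1-\frac{\varepsilon\|h_s\|^2}{4s^2}.$$
We let $\varepsilon\to0$. □

*4.1.2. Optimality of SGreedy.* We first show that every design leaves a large residual somewhere.

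**Proposition 6**

For arbitrary designs with $c_rM\to t\in(0,\infty)$,
$$\liminf\ \max_{x\in K}|\ell_x(z-\Pi_Xz)|\ge s(t).$$

*Proof*

Suppose that the maximum is at most $p>0$ along a subsequence. We may assume that $\nu_X\rightharpoonup\nu$ and $\Pi_Xz\rightharpoonup v$. If $|w|_1<\infty$, Proposition 1(ii) gives
$$(w,z-v)=\lim(w^r,z-\Pi_Xz)\le p|w|_1.$$
By separation of convex sets, $z-v\in p\,\mathcal C$.

Since $\|\Pi_Xz\|^2=(\Pi_Xz,z)\to(v,z)$, Proposition 3 gives $Lv=a\nu$ with
$$|v|_1^2\le t\int a^2d\nu\le t\,(v,z-v)\le tp\,|v|_1.$$
Thus $|v|_1\le tp$, and Proposition 5 gives $|v_p|_1\le tp$. For $s>p$, (13) now yields
$$f(s)+ts^2-f(p)-tp^2\ge t(s-p)^2>0.$$
Hence $s(t)\le p$. □

**Proposition 7**

Let $N=1$ and $c_rM\to t\in(0,\infty)$. Then
$$\lim(\beta_M^{\rm SG})^2=\lim\ \sup_{X\in K^M}\beta(X)^2=b(t)=J(t).$$
If $b(t)>0$, then $s(t)>0$, and the SGreedy sensors satisfy
$$c_r\sum_{m=1}^M\delta_{x_m}\rightharpoonup\frac{|\mu_{s(t)}|}{s(t)}.\tag{15}$$
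The same limit holds for every sequence of designs in $K^M$ with $\beta(X)^2\to b(t)>0$.

*Proof*

Let $p_m=\max_K|\ell_x(z-\Pi_mz)|$. By (11),
$$(\beta_M^{\rm SG})^2\ge(1-o(1))\int_0^{c_rM}p_{\lfloor t'/c_r\rfloor}^2\,dt'.$$
Proposition 6, Fatou's lemma and (14) give $\liminf(\beta_M^{\rm SG})^2\ge J(t)\ge b(t)$. The first assertion follows from Proposition 4(iii).

Now let $\beta(X)^2\to b(t)>0$, and let $\nu$ be a limit point of $\nu_X$. By Proposition 4(i), $F_\nu(z)=J(t)$. Let $(v,a)$ be the maximizer in (4). For any $s>0$, we insert $z=v_s+h_s$ and use $(v,h_s)\le s\int|a|\,d\nu$ to obtain
$$J(t)\le f(s)+ts^2-\|v-v_s\|^2-\int(|a|-s)^2d\nu.$$
If $s(t)=0$, the limit $s\to0$ would give $a=0$, hence $v=0$ and $b(t)=0$. We may therefore take $s=s(t)>0$. Then $v=v_s$ and $|a|=s$ $\nu$-almost everywhere, so $|\mu_s|=s\nu$. This identifies every limit point. □

Proposition 7 shows that, for one mode, neither nestedness nor greedy selection costs anything in the limit. It also locates the sensors. On an open subset of $K$ where $(-\Delta+\kappa^2)z$ is bounded, $h_s$ is locally in $H^2$ [16]. There the measure (15) has the density
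$$\Big(\frac{|(-\Delta+\kappa^2)z|}s-\kappa^2\Big)\mathbf 1_{\{|h_s|=s\}},\qquad s=s(t).$$
For a Helmholtz field of wavenumber $k$, this density is $(k^2+\kappa^2)|z|/s-\kappa^2$ on the contact set and zero beyond its free boundary.

### 4.2. Several background modes

We identify $\mathcal Z_N$ with $\mathbb R^N$ through an orthonormal basis $z_1,\dots,z_N$, and let $G_m$ be the matrix of $w\mapsto\|\Pi_mw\|^2$.

We also consider a smoothed rule, based on the matrix exponential weights familiar from experimental design [17]. For a fixed $\vartheta>0$, it selects
$$x_{m+1}\in\arg\max_{x\in K}\ R_m(x)^Te^{-G_m/\vartheta}R_m(x),\qquad R_m(x)_j=\ell_x(z_j-\Pi_mz_j).\tag{16}$$
We denote its stability constant by $\beta_M^\vartheta$. The following bounds have the form of the classical guarantee for submodular maximization [18], although no submodularity is assumed.

**Proposition 8**

Let $c_rM\to t\in(0,\infty)$. For every $t'>0$,
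$$\liminf(\beta_M^{\rm SG})^2\ge\big(1-e^{-t/(Nt')}\big)b(t'),$$
$$\liminf(\beta_M^\vartheta)^2\ge\big(1-e^{-t/t'}\big)b(t')-\vartheta\log N.$$

*Proof*

We may assume that $b\equiv b(t')>0$. Let $\nu$ attain (5) at $t'$. For a unit $w\in\mathcal Z_N$, let $(v,a)$ be the maximizer in (4). Since $(v,a)$ is linear in $w$, Proposition 1(ii) gives
$$(v,w)=(v,\Pi_mw)+\int a(x)\,\ell_x(w-\Pi_mw)\,d\nu(x)+o(1),$$
uniformly in $w$ and in the design. By Young's inequality,
$$b\le F_\nu(w)\le\|\Pi_mw\|^2+\int\ell_x(w-\Pi_mw)^2d\nu(x)+o(1).\tag{17}$$

We next write $G_{m+1}=G_m+y_my_m^T$. Since $0\le G_m\le I$, we have $\sum|y_m|^2\le N$. Let $\Phi$ be a $C^1$ function of a symmetric matrix, with $\Phi(0)=0$ and $\nabla\Phi\ge0$. We claim that, if
$$y_m^T\nabla\Phi(G_m)y_m\ge(1-o(1))\,c_r/t'\quad\text{uniformly for }N\le m<M,\tag{18}$$
then $\liminf\Phi(G_M)\ge t/t'$.

Indeed, given $\varepsilon>0$, choose $\rho>0$ such that $\nabla\Phi$ varies by at most $\varepsilon$ over any step with $|y_m|\le\rho$. At most $N/\rho^2$ steps are larger, and no step decreases $\Phi$. Hence
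$$\Phi(G_M)\ge(M-N-N/\rho^2)(1-o(1))\,c_r/t'-\varepsilon N,$$
which proves the claim.

Fix $0<\lambda^*<b$ and $\varepsilon>0$. Let $\gamma$ be a non-decreasing $C^1$ function that equals $-\log(1-\lambda/b)$ for $\lambda\le\lambda^*$ and never exceeds $\gamma(\lambda^*)+\varepsilon$.

We first consider SGreedy. Suppose that $(\beta_M^{\rm SG})^2\le\lambda^*$ along a subsequence, and take $\Phi(G)=\operatorname{tr}\gamma(G)$. Let $\lambda_m\le\lambda^*$ be the least eigenvalue of $G_m$. By (11) and (17),
$$y_m^T\gamma'(G_m)y_m\ge\frac{(y_m\cdot w_m)^2}{b-\lambda_m}\ge(1-o(1))\frac{c_r}{t'}.$$
Thus $t/t'\le N(\gamma(\lambda^*)+\varepsilon)$. As $\varepsilon$ is arbitrary, $\lambda^*\ge(1-e^{-t/(Nt')})b$. This proves the first bound.

We next consider (16). Set
$$\Psi(G)=-\vartheta\log\big(N^{-1}\operatorname{tr}e^{-G/\vartheta}\big),\qquad W=\nabla\Psi(G)=\frac{e^{-G/\vartheta}}{\operatorname{tr}e^{-G/\vartheta}}.$$
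The function $\Psi$ is concave and $\Psi(0)=0$, so
$$\operatorname{tr}(WG)\le\Psi(G)\le\lambda_{\min}(G)+\vartheta\log N.$$
We average (11) and (17) over the eigenvectors of $W_m=\nabla\Psi(G_m)$, with its eigenvalues as weights. The selection rule (16) then gives
$$y_m^TW_my_m\ge\frac{c_r}{t'}\big(b-\Psi(G_m)-o(1)\big).$$
If $\Psi(G_M)\le\lambda^*$ along a subsequence, then (18) holds for $\Phi=\gamma\circ\Psi$. Hence $\lambda^*\ge(1-e^{-t/t'})b$, which proves the second bound. □

For $t'=t$, SGreedy retains the fraction $1-e^{-1/N}$ of the optimal $\beta^2$. For $t=3Nt'$, it attains 95% of the optimal $\beta^2$ with $3N$ times as many sensors. Neither constant depends on $\Omega$, $K$, $\kappa$ or the regularity of the background.

### 4.3. Necessity of the factor $N$

**Proposition 9**

For every $N\ge2$ and $\varepsilon>0$, there exist a disconnected $\Omega$, a set $K$, hierarchical background spaces in $H^1(\Omega)$, and $t>0$ with $b(t)>0$, such that for $c_rM\to t$ some run of SGreedy satisfies
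$$\limsup(\beta_M^{\rm SG})^2\le(1/N+\varepsilon)\,b(t).$$

*Proof*

Let $\Omega$ consist of separated congruent balls $\Omega_1,\dots,\Omega_N$ and $\Omega_\omega$, $\omega\in\{\pm1\}^N$. Let $K$ consist of the concentric closed balls of half the radius. For $0<\theta<1$, let $z_i$ equal $A$ on $\Omega_i$, $\theta A\omega_i$ on $\Omega_\omega$, and zero elsewhere. These functions are orthonormal for a suitable $A>0$. We set $\mathcal Z_n=\operatorname{span}\{z_1,\dots,z_n\}$.

Let $\nu$ be uniform, of mass $t$, on $K\cap\bigcup_\omega\Omega_\omega$. Every unit $w\in\mathcal Z_N$ has $\int w^2d\nu=\theta^2A^2t$. We take $a=w$ in (4), for which $\|v\|=\mathcal O(t)$, and obtain
$$b(t)\ge\theta^2A^2t-\mathcal O(t^2).$$

We now show by induction that, for small fixed $t$ and small $r$, SGreedy can place all its centers in $\Omega_1,\dots,\Omega_N$. If the first $m$ centers lie there, then $\Pi_mz_i$ is supported in $\Omega_i$ and $G_m$ is diagonal. We may thus take $w_m$ to be some $z_i$.

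By Proposition 4(i) and (3), $\|\Pi_mz_i\|^2\le A^2t+o(1)$ uniformly for $m\le M$. Let $Lv_i$ be the uniform probability measure on $K\cap\Omega_i$. By Proposition 1(ii),
$$\max_{x\in K\cap\Omega_i}\ell_x(z_i-\Pi_mz_i)\ge(v_i,z_i-\Pi_mz_i)-o(1)\ge A(1-\|v_i\|\sqrt t)-o(1)>\theta A.$$
On every other ball, the residual reading is at most $\theta A$ in modulus. Hence $x_{m+1}\in\Omega_i$, which completes the induction.

Some ball $\Omega_i$ receives at most $M/N$ centers. Proposition 4(i), with $h=z_i$ in (3), gives $\limsup(\beta_M^{\rm SG})^2\le A^2t/N$. We choose $\theta$ close to one and then $t$ small. □

In this example, SGreedy prefers a location that observes one mode to a location that observes all $N$ modes almost as well. The rule (16) accounts for all the poorly observed modes at once.

## 5. CONCLUSIONS AND PERSPECTIVES

For narrow Gaussian sensors in an $H^1$ norm, the number of sensors and their width enter the optimal stability constant, in the limit, only through $c_rM$. Optimal placement becomes a concave problem over measures. For one real background mode, this problem reduces to an obstacle problem, which SGreedy solves asymptotically for every budget. For $N$ modes, the worst-case asymptotic efficiency of SGreedy over the class considered lies between $1/(N+1)$ and $1/N$, and smoothing the least eigenvalue removes the factor $N$.

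Several questions remain open. We obtain no convergence rates in $r$, and we keep $\mathcal Z_N$ fixed. The truncation in Proposition 5 is specific to real scalar fields, so Proposition 7 does not cover complex acoustic pressures. Sensors on the walls are excluded. Finally, we do not know whether the full loss in Proposition 9 occurs on a connected domain.
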